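# A short proof of a corrected strong convergence theorem for split equilibrium problems and fixed point problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Ping, Zhao and Cho (2017) stated a strong convergence theorem for a split equilibrium problem and a relatively nonexpansive mapping. We show that it is false as printed, for three independent reasons. We then prove its conclusion for the unchanged algorithm under three added conditions, concerning the weights, the centre of the truncating balls and the range of the linear operator. None of the three can simply be omitted. The proof rests on one inequality and does not need uniform smoothness. We also give a modified algorithm which reaches the intended limit under the original hypotheses alone.

**Keywords:** Split equilibrium problem, relatively nonexpansive mapping, shrinking projection method, Banach space.

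**MSC:** 47H05, 47H09, 47J25.

## 1. Introduction

All Banach spaces below are real. For a convex set $M$ and a bifunction $f:M\times M\to\mathbb R$, the solutions of the equilibrium problem for $f$ form the set
$$EP(f)=\{z\in M: f(z,y)\ge 0\ \text{ for all } y\in M\}.$$
The split equilibrium problem, studied in Hilbert spaces by Kazmi and Rizvi [9], links two such problems by a linear operator. We use the following setting, whose terminology is recalled in Section 2.

**Assumption 1.1.** $E_1$ is a smooth and uniformly convex Banach space, $E_2$ is a Banach space, and $A:E_1\to E_2$ is bounded and linear. The sets $C\subset E_1$ and $Q\subset E_2$ are nonempty, closed and convex. The bifunctions $F:C\times C\to\mathbb R$ and $H:Q\times Q\to\mathbb R$ satisfy (A1)–(A4), the mapping $S:C\to C$ is relatively nonexpansive, and
$$\Gamma=\{z\in EP(F)\cap \mathrm{Fix}(S): Az\in EP(H)\}\ne\emptyset .$$
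Finally, $r_n\ge r>0$ and $s_n\ge s>0$ for all $n$.

The shrinking projection method is due to Takahashi, Takeuchi and Kubota [17]. Takahashi and Zembayashi [18] applied it to one equilibrium problem and one relatively nonexpansive mapping in a uniformly smooth and uniformly convex space; see also [19]. Kimura and Takahashi [10] analysed it for families of relatively nonexpansive mappings by means of Mosco convergence.

In 2017, Guo, Ping, Zhao and Cho [5] proposed a version for the split problem. Put $K=A^{-1}(Q)$, choose $v\in K$, and let
$$U_n=\{y\in K:\|y-v\|\le n\}.\tag{1.1}$$
Starting from $x_1=x\in E_1$, their algorithm is
$$\begin{cases}
u_n\in C,\quad F(u_n,y)+\frac1{r_n}\langle y-u_n,Ju_n-Jx_n\rangle\ge0\quad\forall y\in C,\\
z_n\in U_n,\quad H(Az_n,Ay)+\frac1{s_n}\langle y-z_n,Jz_n-Ju_n\rangle\ge0\quad\forall y\in U_n,\\
y_n=J^{-1}\big(\alpha_nJu_n+(1-\alpha_n)JS\Pi_Cz_n\big),\\
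C_n=\{z\in C:\phi(z,y_n)\le\phi(z,x_n)\},\\
D_n=\bigcap_{i=1}^nC_i,\qquad x_{n+1}=\Pi_{D_n}x.
\end{cases}\tag{1.2}$$
Their main theorem [5, Theorem 3.1] asserts that $x_n\to\Pi_\Gamma x$ under Assumption 1.1, provided that $E_1$ is uniformly smooth and $E_2$ is uniformly smooth, strictly convex and reflexive. No condition is placed on the weights $\alpha_n$, which we take in $[0,1]$.

**That assertion is false, so it cannot be proved as printed.** We prove that its conclusion holds under Assumption 1.1 and the following conditions:

- **(B1)** $\liminf_{n}\alpha_n<1$;
- **(B2)** $\|v-\Pi_\Gamma x\|\le1$;
- **(B3)** $Q\subset A(E_1)$.

In each of Examples 4.2–4.4, all the hypotheses of [5, Theorem 3.1] and two of these conditions hold, yet the conclusion fails. Theorem 3.1 below gives somewhat more than the corrected statement. It weakens (B3), replaces (B2) by a necessary and sufficient condition, and shows that (B2) is not needed if one takes $U_n=K$. Theorem 3.4 changes the algorithm instead, and obtains the limit $\Pi_\Gamma x$ for all data allowed in [5, Theorem 3.1].

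The usual proofs for algorithms of this type pass to the dual space. They apply Xu's inequality [20] there and return by the uniform continuity of $J$ and $J^{-1}$ on bounded sets; see [2, 4, 18, 19]. The argument closest to ours is that of Kimura and Takahashi [10], which assumes a Fréchet differentiable norm. From it we take condition (B1) and the plan of first finding the limit of the projections and then testing the sets $C_n$ at that limit.

Our simplification is to treat the average $y_n$ by an exact identity, known in statistics as the bias–variance decomposition for Bregman divergences [13], [6, Appendix A]. This yields a single inequality, (3.2), which shows both that solutions survive the cuts and that all four residuals tend to zero along a subsequence. We need neither Xu's inequality, nor a theorem on Mosco convergence, nor norm continuity of $J$ or $J^{-1}$. Apart from textbook facts, the only result quoted without proof is the existence of the resolvent points, which is needed for the algorithms to make sense.

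## 2. Preliminaries

Let $E$ be a smooth, strictly convex and reflexive Banach space. The duality mapping $J:E\to E^*$ is determined by $\langle a,Ja\rangle=\|a\|^2=\|Ja\|^2$. It is a norm-to-weak* continuous bijection, and $2J$ is the Gâteaux derivative of $\|\cdot\|^2$; see [15]. Hence $(a,b)\mapsto\langle a,Jb\rangle$ is norm continuous, and so is
$$\phi(a,b)=\|a\|^2-2\langle a,Jb\rangle+\|b\|^2\ \ge(\|a\|-\|b\|)^2 .$$
Expanding both sides gives the three-point identity
$$\phi(p,a)=\phi(p,b)+\phi(b,a)+2\langle p-b,Jb-Ja\rangle.\tag{2.1}$$

In this section $M$ denotes a nonempty closed convex set. The generalized projection $\Pi_Ma$ is the unique minimizer over $M$ of the continuous, coercive and strictly convex function $\phi(\cdot,a)$; see [1].

A mapping $S:M\to M$ is *relatively nonexpansive* [11] if it has the following three properties:

1. $\mathrm{Fix}(S)\ne\emptyset$.
2. $\phi(p,Sa)\le\phi(p,a)$ for all $p\in \mathrm{Fix}(S)$ and $a\in M$.
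3. If $a_n\in M$, $a_n\to q$ weakly and $\|a_n-Sa_n\|\to0$, then $q\in\mathrm{Fix}(S)$.

The conditions on a bifunction $f:M\times M\to\mathbb R$ are that, for all $a,b,c\in M$:

- **(A1)** $f(a,a)=0$;
- **(A2)** $f(a,b)+f(b,a)\le0$;
- **(A3)** $\limsup_{t\downarrow0}f(tc+(1-t)a,b)\le f(a,b)$;
- **(A4)** $f(a,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([3]; see also [19]). *If $f$ satisfies* (A1)–(A4), *$a\in E$ and $\rho>0$, then there is $b\in M$ with*
$$f(b,y)+\tfrac1\rho\langle y-b,Jb-Ja\rangle\ge0\quad\text{for all }y\in M.\tag{2.2}$$

The other four lemmas are also known. We prove them so that the convergence argument is complete.

**Lemma 2.2** (cf. [8]). *Let $E$ be smooth and uniformly convex, and let $\phi(a_n,b_n)\to0$. If one of $\{a_n\}$, $\{b_n\}$ converges to $q$, then so does the other.*

*Proof.* Both $\|a_n\|$ and $\|b_n\|$ tend to $\|q\|$, so we may assume $q\ne0$. Moreover $\langle a_n,Jb_n\rangle\to\|q\|^2$, and so
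$$\|a_n+b_n\|\ge\langle a_n+b_n,Jb_n\rangle/\|b_n\|\to2\|q\|.$$
Uniform convexity gives $a_n-b_n\to0$. □

**Lemma 2.3** (cf. [1, 19]). *Let $a\in E$ and $b,p\in M$. Suppose either that $b=\Pi_Ma$, or that* (2.2) *holds with $f$ satisfying* (A2) *and $p\in EP(f)$. Then*
$$\phi(p,b)\le\phi(p,a)-\phi(b,a).$$

*Proof.* By (2.1) we need $\langle p-b,Jb-Ja\rangle\ge0$. In the first case this number is half the derivative of $\phi(b+t(p-b),a)$ at $t=0$, which is nonnegative by minimality. In the second case take $y=p$ in (2.2) and use $f(b,p)\le-f(p,b)\le0$. □

**Lemma 2.4** (cf. [7]). *Let $E$ be smooth and uniformly convex, and let $D_1\supset D_2\supset\cdots$ be closed convex sets with intersection $D\ne\emptyset$. Then $\Pi_{D_n}x\to\Pi_Dx$ for every $x\in E$.*

*Proof.* Put $a_n=\Pi_{D_n}x$ and $q=\Pi_Dx$. The numbers $\phi(a_n,x)$ increase to some $\ell\le\phi(q,x)$. So $\{a_n\}$ is bounded and has a weak cluster point $c$, which lies in every $D_n$. Weak lower semicontinuity gives $\phi(q,x)\le\phi(c,x)\le\ell$. By Lemma 2.3,
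$$\phi(q,a_n)\le\phi(q,x)-\phi(a_n,x)\to0,$$
and Lemma 2.2 applies. □

**Lemma 2.5** (Minty's argument; cf. [3, 12]). *Let $M$ lie in any Banach space, and let $f$ satisfy* (A1)–(A4). *If $a_n\in M$, $a_n\to q$ and $\liminf_nf(a_n,y)\ge0$ for every $y\in M$, then $q\in EP(f)$.*

*Proof.* By (A4) and (A2), $f(y,q)\le\liminf_nf(y,a_n)\le0$ for all $y\in M$. Hence, for $y_t=ty+(1-t)q$ with $0<t\le1$,
$$0=f(y_t,y_t)\le tf(y_t,y)+(1-t)f(y_t,q)\le tf(y_t,y).$$
Divide by $t$ and use (A3). □

The last proof, with (A2), also shows that $EP(f)=\{q\in M:f(y,q)\le0\ \forall y\in M\}$. For a relatively nonexpansive $S$ we have $\mathrm{Fix}(S)=\{p\in M:\phi(p,Sa)\le\phi(p,a)\ \forall a\in M\}$, as one sees by taking $a=p$. Since $\phi(\cdot,b)-\phi(\cdot,a)$ is continuous and affine, the sets $\Gamma$, $C_n$ and $D_n$ are all closed and convex.

## 3. Strong convergence theorems

The bifunction $G(a,b)=H(Aa,Ab)$ satisfies (A1)–(A4) on $K=A^{-1}(Q)$. Put
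$$\Sigma=EP(F)\cap EP(G)\cap\mathrm{Fix}(S).$$
Then $\Gamma\subset\Sigma$. Under (B3) we have $A(K)=Q$, and therefore $\Sigma=\Gamma$.

By Lemma 2.1, algorithm (1.2) can be continued as long as $D_n\ne\emptyset$. We write $D=\bigcap_nD_n$, with $D=\emptyset$ if the algorithm stops.

**Theorem 3.1.** *Suppose that Assumption 1.1 holds and that $\{\alpha_n\}\subset[0,1]$ satisfies $\liminf_n\alpha_n<1$. Let $U_1\subset U_2\subset\cdots$ be nonempty closed convex sets with union $K$, for instance those in* (1.1). *Let $\{x_n\}$ be generated by* (1.2). *Then:*

(a) *$\Sigma\cap U_1\subset D$.*

(b) *If $D\ne\emptyset$, then $x_n\to\Pi_Dx$ and $\Pi_Dx\in\Sigma$.*

(c) *If $\Sigma=\Gamma$, then $x_n\to\Pi_\Gamma x$ if and only if $\Pi_\Gamma x\in D$. This is the case whenever $\Pi_\Gamma x\in U_1$.*

*Proof.* Put $w_n=\Pi_Cz_n$ and $\beta_n=1-\alpha_n$, and let $p\in\Sigma\cap U_n$. Write (2.1) with $b=y_n$, once for $a=u_n$ and once for $a=Sw_n$, and average with weights $\alpha_n$ and $\beta_n$. The pairings cancel by the definition of $y_n$, so
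$$\phi(p,y_n)+\alpha_n\phi(y_n,u_n)+\beta_n\phi(y_n,Sw_n)=\alpha_n\phi(p,u_n)+\beta_n\phi(p,Sw_n).\tag{3.1}$$
Lemma 2.3 applies to each of the steps $x_n\mapsto u_n\mapsto z_n\mapsto w_n$, and to the middle one because $p\in EP(G)\cap U_n$. It gives $\phi(p,u_n)\le\phi(p,x_n)$ and
$$\phi(p,Sw_n)\le\phi(p,w_n)\le\phi(p,x_n)-\phi(u_n,x_n)-\phi(z_n,u_n)-\phi(w_n,z_n).$$
Substituting in (3.1), we obtain
$$\beta_n\big[\phi(u_n,x_n)+\phi(z_n,u_n)+\phi(w_n,z_n)+\phi(y_n,Sw_n)\big]\le\phi(p,x_n)-\phi(p,y_n).\tag{3.2}$$

(a) If $p\in\Sigma\cap U_1$, then (3.2) gives $p\in C_n$ at every step. So the algorithm never stops, and $p\in D$.

(b) By Lemma 2.4, $x_n\to q:=\Pi_Dx$. Since $q\in C_n$, we have $\phi(q,y_n)\le\phi(q,x_n)\to0$, and so $y_n\to q$. Fix $p\in\Sigma$. It lies in $U_n$ for all large $n$, so (3.2) holds for those $n$, and its right side tends to $0$.

Pass to a subsequence on which $\beta_n$ is bounded away from $0$. All four terms in the bracket then tend to $0$, and Lemma 2.2 gives in turn
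$$u_n\to q,\qquad z_n\to q,\qquad w_n\to q,\qquad Sw_n\to q .$$
Hence $q\in\mathrm{Fix}(S)$. Along this subsequence, both pairings in (1.2) tend to $0$ for each fixed $y$. Since $r_n\ge r$, $s_n\ge s$, and each $y\in K$ eventually lies in $U_n$, we get
$$\liminf F(u_n,y)\ge0\quad(y\in C),\qquad\liminf G(z_n,y)\ge0\quad(y\in K).$$
By Lemma 2.5, $q\in\Sigma$.

(c) If $\Pi_\Gamma x\in D$, then the limit $q$ in (b) lies in $\Gamma$ and satisfies $\phi(q,x)\le\phi(\Pi_\Gamma x,x)$. Thus $q=\Pi_\Gamma x$. Conversely, a limit of $\{x_n\}$ lies in every $D_n$. The last assertion follows from (a). □

Since (B3) implies $\Sigma=\Gamma$, part (c) contains the corrected form of [5, Theorem 3.1].

**Corollary 3.2.** *Suppose that Assumption 1.1,* (B1) *and* (B3) *hold, with $\{\alpha_n\}\subset[0,1]$. Then* (1.2) *is well defined and $x_n\to\Pi_\Gamma x$ in each of the following cases:*

(i) *$U_n$ is given by* (1.1) *and* (B2) *holds;*

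(ii) *$U_n=K$ for all $n$.*

**Remark 3.3.** Condition (B2) involves the unknown limit, so (ii) is the more practical repair. The three conditions correspond to three gaps in the proof in [5].

- The inequality $\phi(x_{n+1},z_n)+\phi(x_{n+1},u_n)\le2\phi(x_{n+1},x_n)$ used there does not follow from the definition of $C_n$.
- A solution $p$ is treated as a fixed point of the resolvent on $U_n$, although $p$ need not belong to $U_n$.
- The limit is never shown to belong to $\Gamma$.

Example 4.4 will show that, to cover all the data allowed in [5], an algorithm must use values of $H$ outside the range of $A$. We therefore solve the second subproblem in $E_2$. Shrinking projection schemes for split problems that work in the second space in this way are known, and the next one is a variant of them; see Takahashi [16] and Reich and Tuyen [14].

**Theorem 3.4.** *Suppose that Assumption 1.1 holds and that $E_2$ is smooth, strictly convex and reflexive, with duality mapping $J_2$. Let $x_1=x\in E_1$ and*
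$$\begin{cases}
u_n\in C,\quad F(u_n,y)+\frac1{r_n}\langle y-u_n,Ju_n-Jx_n\rangle\ge0\quad\forall y\in C,\\
b_n\in Q,\quad H(b_n,y)+\frac1{s_n}\langle y-b_n,J_2(b_n-Ax_n)\rangle\ge0\quad\forall y\in Q,\\
C_n=\{z\in C:\phi(z,Su_n)\le\phi(z,x_n),\ \ \langle Az-b_n,J_2(b_n-Ax_n)\rangle\ge0\},\\
D_n=\bigcap_{i=1}^nC_i,\qquad x_{n+1}=\Pi_{D_n}x.
\end{cases}\tag{3.3}$$
*Then $\{x_n\}$ is well defined and converges strongly to $\Pi_\Gamma x$.*

*Proof.* The point $b_n$ exists by Lemma 2.1, applied with $a=0$ to the translate of $H$ on $Q-Ax_n$. Each $C_n$ is closed and convex. Let $p\in\Gamma$. Lemma 2.3 and $\phi(p,Su_n)\le\phi(p,u_n)$ give
$$\phi(u_n,x_n)\le\phi(p,x_n)-\phi(p,Su_n).\tag{3.4}$$
Also $H(b_n,Ap)\le0$ by (A2), so $\langle Ap-b_n,J_2(b_n-Ax_n)\rangle\ge0$. Thus $\Gamma\subset D=\bigcap_nD_n$, and $x_n\to q:=\Pi_Dx$ by Lemma 2.4.

Now test both inequalities defining $C_n$ at $q$. The first gives $Su_n\to q$, and then (3.4) gives $u_n\to q$. As in Theorem 3.1, $q\in\mathrm{Fix}(S)\cap EP(F)$. The second reads
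$$\|b_n-Ax_n\|^2\le\langle Aq-Ax_n,J_2(b_n-Ax_n)\rangle,$$
so $\|b_n-Ax_n\|\le\|Aq-Ax_n\|\to0$. Hence $b_n\to Aq$, and for every $y\in Q$,
$$H(b_n,y)\ge-\tfrac1s\|y-b_n\|\,\|b_n-Ax_n\|\to0 .$$
Lemma 2.5 gives $Aq\in EP(H)$. So $q\in\Gamma\subset D$, which forces $q=\Pi_\Gamma x$. □

Like (1.2), algorithm (3.3) needs no knowledge of $\|A\|$. It is also stated without $A^*$, although the normal of its second cut is $A^*J_2(b_n-Ax_n)$.

## 4. Applications and counterexamples

The split feasibility problem asks for a point of $C\cap K$, where $K=A^{-1}(Q)$. The following is a corrected form of [5, Theorem 5.1]. It needs no range condition.

**Theorem 4.1.** *Let $E_1,E_2,A,C,Q$ be as in Assumption 1.1, with $C\cap K\ne\emptyset$, and let $\{\alpha_n\}$ and $\{U_n\}$ be as in Theorem 3.1. Starting from $x_1=x\in C$, put*
$$y_n=J^{-1}\big(\alpha_nJx_n+(1-\alpha_n)J\Pi_C\Pi_{U_n}x_n\big),$$
*and define $C_n$, $D_n$ and $x_{n+1}$ as in* (1.2). *If $\Pi_{C\cap K}x\in U_1$, in particular if $U_n=K$ for all $n$, then $x_n\to\Pi_{C\cap K}x$.*

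*Proof.* Take $F=0$, $H=0$ and $S=I$. Then $u_n=x_n$ and $z_n=\Pi_{U_n}x_n$ satisfy (1.2), and $\Sigma=\Gamma=C\cap K$. Apply Theorem 3.1(c). □

We finish with three counterexamples to [5, Theorem 3.1]. In all of them $E_1=C=\mathbb R$, $r_n=s_n=1$, and $U_n$ is given by (1.1). Thus $J=I$ and $\phi(a,b)=(a-b)^2$. When $f=0$, inequality (2.2) says that $b$ is the point of $M$ nearest to $a$.

**Example 4.2** (only (B1) fails). Let $E_2=Q=\mathbb R$, $A=I$, $F=H=0$ and $S=0$, so that $\Gamma=\{0\}$. Take $v=0$, $x=1$ and $\alpha_n=1-2^{-n}$. By induction, $u_n=z_n=x_n\in(0,1]$, $y_n=\alpha_nx_n$ and $D_n=(-\infty,x_{n+1}]$, where
$$x_{n+1}=(1-2^{-n-1})x_n .$$
Hence $x_n\ge1-\sum_{k\ge1}2^{-k-1}=\frac12$ for all $n$, and $x_n\not\to0$. The same data refute [5, Corollary 3.3].

**Example 4.3** (only (B2) fails). Let $E_2=Q=\mathbb R$, $A=S=I$, $F=H=0$ and $\alpha_n=\frac12$. Take $v=3$ and $x=0$. Then $\Gamma=\mathbb R$ and $\Pi_\Gamma x=0$, but the algorithm runs as follows.

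| $n$ | $x_n=u_n$ | $U_n$ | $z_n$ | $y_n$ | $D_n$ |
|---|---|---|---|---|---|
| $1$ | $0$ | $[2,4]$ | $2$ | $1$ | $[1/2,\infty)$ |
| $2$ | $1/2$ | $[1,5]$ | $1$ | $3/4$ | $[5/8,\infty)$ |
| $\ge3$ | $5/8$ | $[3-n,3+n]$ | $5/8$ | $5/8$ | $[5/8,\infty)$ |

So $x_n\to5/8\ne\Pi_\Gamma x$. This also refutes [5, Theorem 5.1].

The algorithm can even stop. If we replace $F$ by $F(a,b)=b^2-a^2$, then $\Gamma=\{0\}$ and $u_n=x_n/3$. We find $C_1=[\frac12,\infty)$, $C_2=[\frac{13}{24},\infty)$ and $C_3=(-\infty,\frac{13}{36}]$, so $D_3=\emptyset$.

**Example 4.4** (only (B3) fails). Let $E_2=Q=\mathbb R^2$ with the Euclidean norm, $At=(t,0)$, $F=0$, $S=I$ and $\alpha_n=\frac12$, and put
$$H(a,b)=a_1b_2-a_2b_1 .$$
This bifunction is bilinear and antisymmetric, so it satisfies (A1)–(A4). We have $EP(H)=\{(0,0)\}$ and $\Gamma=\{0\}$. Take $v=0$ and $x=1$. Since $G\equiv0$, we get $x_n=u_n=z_n=y_n=1$ and $C_n=\mathbb R$ for every $n$. The limit $1$ is not a solution.

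Replacing $H$ by $0$ leaves $G$ unchanged but moves $\Pi_\Gamma x$ from $0$ to $1$. Hence no algorithm that uses $H$ only through $H(A\,\cdot,A\,\cdot)$ can converge to $\Pi_\Gamma x$ for all the data allowed in [5, Theorem 3.1].

## 5. Conclusions

The strong convergence theorem of [5] fails as stated. Its conclusion holds for the original algorithm under (B1)–(B3), and for the modified algorithm (3.3) with no added hypothesis. For the original algorithm, one inequality derived from the three-point identity replaces the usual estimates in the dual space. In both results $E_1$ need only be smooth and uniformly convex. The weak convergence results of [5] are not considered here.
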